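# Generic convergence of the damped projection recursion for order Lipschitz complementarity problems on isotone projection cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be an isotone projection cone with a quasi-interior point $e$ in a separable Hilbert space. Let $f$ be continuous, with $LI-f$ isotone for some $L\ge1$. In infinite dimension, suppose also that $I-f$ is compact and continuously differentiable. Fix any starting point and any steps $\lambda_n\le 1/L$ that tend to zero and have infinite sum. We prove that, for all but countably many $s$, the projection recursion for the complementarity problem defined by $f-se$ converges to a solution whenever it is bounded. For a constant step $\lambda$, a locally Lipschitz $f$ and uniformly bounded iterates, the exceptional $s$ in a compact interval have measure $O(\lambda)$. If moreover the dimension is finite, $f$ is Lipschitz and $\lambda$ is small, we obtain an explicit linear rate outside a set of measure $O(\sqrt\lambda)$. Conversely, the conclusions fail on $K\times K\times K$ for every proper cone $K\subset\mathbb R^d$ whose projection is not isotone.

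*Keywords:* Nonlinear complementarity problems; Isotone projection cones; Iterative methods; Order Lipschitz mappings; Generic convergence

## 1. Introduction

Given a closed convex cone $K$ in a Hilbert space $H$, with dual cone $K^*$, and a mapping $f:K\to H$, the problem $NCP(f,K)$ asks for an $x\in K$ with $f(x)\in K^*$ and $\langle x,f(x)\rangle=0$. For any $\lambda>0$, its solutions are the fixed points of $x\mapsto P_K(x-\lambda f(x))$, where $P_K$ is the metric projection. The simplest method for solving it is therefore
$$x^{n+1}=P_K\big(x^n-\lambda_nf(x^n)\big).\tag{1}$$

S.Z. Németh [1], following Isac and A.B. Németh [2,3], proved convergence of (1) with a constant step by using the order induced by $K$, assuming that $P_K$ preserves this order. The method needs a special starting point: $f(x^0)\in K$ in [1], and $x^0=0$ in [2, Theorem 6.3]. The iterates then form a monotone sequence. The conclusions of [1] leave open which conditions are necessary or sufficient for convergence in general. Later work extended the order approach to other sets and cones [4–7]. To our knowledge, it has not given a convergence theory for arbitrary starting points when there are many solutions.

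We give such a theory for the order weakly Lipschitz mappings introduced in [1]. Convergence can fail for this class even on an open set of starting points (Example 1). The remedy is to vary the constant term of $f$. Fix a quasi-interior point $e$ of $K$ and any starting point, and apply (1) to $f-se$, with $s\in\mathbb R$. Suppose that $H$ is separable, the steps are small enough to preserve the order, and the iterates are bounded. In infinite dimension, suppose that $I-f$ is compact and continuously differentiable. We prove the following.

- For vanishing steps with infinite sum, the recursion converges to a solution for all but countably many $s$ (Theorem 1).
- For a constant step $\lambda$, a locally Lipschitz $f$ and a uniform bound on the iterates, the exceptional $s$ in a compact interval have measure $O(\lambda)$ (Theorem 2).
- In finite dimension, for Lipschitz $f$ and small $\lambda$, convergence is linear outside a set of measure $O(\sqrt\lambda)$. The rate is explicit and involves no regularity constant of the solution (Theorem 3).

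Isotonicity of the projection is also necessary: a proper cone $K\subset\mathbb R^d$ is an isotone projection cone if and only if the conclusion of Theorem 1 holds on $K^3$ (Theorem 4). Theorems 1–3 apply equally to variational inequalities on sets with isotone projection.

The closest results come from monotone dynamical systems. By Smale's construction [8], such a system can have arbitrary dynamics on a hypersurface. Hirsch's theory [9] and its refinements [10,11] show that most trajectories nevertheless approach equilibria, under irreducibility or a strong form of monotonicity. For smooth strongly monotone maps, the typical limit is a periodic orbit [12]. For vanishing steps, Benaïm and Faure [13] obtain almost sure results under smoothness, irreducibility and nondegenerate noise. These theorems do not cover (1), since a projection is not smooth and can send strictly ordered points to the same point. We use neither irreducibility nor noise.

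The main idea is to replay a nearly closed piece of the sequence, adjusting its duration so that the replay is near a chosen cluster point at any prescribed late time. A small increase of $s$ absorbs the errors. Thus all cluster points for one shift lie below all cluster points for any larger shift.

Several ingredients have precedents. Pseudo-trajectories of recursions appear in [14], and comparison with a time-changed solution appears in [15]. The estimate in Lemma 2 is of the type used by Moreau [16] and Tanaka [17]. Deducing genericity from ordered limit sets goes back to Hirsch [9], and our use of a monotone parameter resembles Struwe's monotonicity trick [18].

Section 2 fixes the terminology. Section 3 contains the proofs and examples showing why the restrictions are present.

## 2. Preliminaries

Let $H$ be a separable real Hilbert space with closed unit ball $B$, and let $K\subset H$ be a pointed closed convex cone. Write $x\le y$ if $y-x\in K$, and put $[a,b]=\{x:a\le x\le b\}$. A mapping is *isotone* if it preserves this order.

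A point $e\in K$ is *quasi-interior* if $\bigcup_{t>0}[-te,te]$ is dense in $H$. Such points exist whenever $K-K$ is dense: take $\sum 2^{-i}e_i$ with $\{e_i\}$ dense in $K\cap B$. In finite dimension they are the interior points of $K$, and $K$ is called *proper* if it has any.

Fix a dense sequence $\{\varphi_i\}_{i\ge1}$ in $K^*\cap B$. It separates points because $K$ is pointed. Hence
$$|v|_*=\sum_{i\ge1}2^{-i}|\langle\varphi_i,v\rangle|$$
is a norm, and $|v|_*\le\|v\|$. A bounded sequence tending to zero in this norm tends to zero weakly.

A nonempty closed convex set $C$ is an *isotone projection set* if $P_C$ is isotone. If this holds for $C=K$, then $K$ is an *isotone projection cone*, and in that case $K\subset K^*$ [2]. Examples are $\mathbb R^d_+$ and $L^2_+$. Recall that
$$\langle v-P_Cv,\;y-P_Cv\rangle\le0\qquad(v\in H,\ y\in C).\tag{2}$$
The variational inequality $VI(f,C)$ asks for $x\in C$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in C$. It is $NCP(f,K)$ when $C=K$, and the equation $f(x)=0$ when $C=H$.

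Following [1, Definition 3 and Proposition 4], a mapping $f:C\to H$ is *order weakly $L$-Lipschitz* if $x\mapsto Lx-f(x)$ is isotone. Since $L$ can be increased, we take $L\ge1$. For a smooth mapping on $\mathbb R^d_+$, the condition says that the Jacobian has nonpositive off-diagonal entries and diagonal entries at most $L$.

Throughout, $A=I-f$. We call $f$ a *smooth compact field* if $A$ extends to a continuously Fréchet differentiable mapping $H\to H$ that sends bounded sets to relatively compact sets. Each derivative $A'(x)$ is then a compact operator [19].

We also use a standard consequence of the Vitali covering lemma. Let $h$ be nondecreasing on a compact interval $J$, with total increase at most $R$, and let $W>0$. Then, in outer Lebesgue measure,
$$\big|\{s:\ h(s+\delta)-h(s-\delta)\ge W\delta\text{ for some }\delta>0\text{ with }s\pm\delta\in J\}\big|\le 10R/W.\tag{3}$$
Indeed, the set is covered by the fivefold enlargements of disjoint intervals of this kind, whose radii have sum at most $R/W$.

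## 3. Main results

Up to the end of Theorem 3 we make the following assumption.

**(A)** $K$ is a pointed closed convex cone with quasi-interior point $e$ in a separable Hilbert space $H$, and $C$ is an isotone projection set. The mapping $f:C\to H$ is continuous and order weakly $L$-Lipschitz, with $L\ge1$. The point $x^0\in C$ is arbitrary, $0<\lambda_n\le1/L$, and $\sum\lambda_n=\infty$.

For $s\in\mathbb R$, define $x^0(s)=x^0$ and
$$x^{n+1}(s)=P_C\big(x^n(s)-\lambda_n(f(x^n(s))-se)\big).\tag{4}$$
Since $x-\lambda f(x)=(1-\lambda L)x+\lambda(Lx-f(x))$, each step of (4) is isotone in the current point and in $s$. In particular, $x^n(s)$ is nondecreasing in $s$.

**Remark 1.** Let $C=K$, and suppose that $u\ge x^0$ and $f(u)\ge\sigma e$. Induction gives $0\le x^n(s)\le u$ for all $s\le\sigma$. Since $K\subset K^*$, it follows that $\|x^n(s)\|\le\|u\|$. This supplies the boundedness required in Theorems 1–3 for $s\le\sigma$.

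For $0<\lambda\le1$, put $G_\lambda(x,b)=P_C((1-\lambda)x+\lambda b)$. Then
$$\|G_\lambda(x,b)-G_\lambda(y,c)\|\le(1-\lambda)\|x-y\|+\lambda\|b-c\|.\tag{5}$$
A sequence in $C$ is *driven by the inputs $b^n$ with steps $\lambda_n$* if $x^{n+1}=G_{\lambda_n}(x^n,b^n)$. Thus (4) is driven by $b^n=Ax^n(s)+se$. By (5), a ball centred in $C$ that contains the starting point and the inputs contains the whole sequence.

We begin with the lemmas needed for vanishing steps.

**Lemma 1.** *If $x^n(s)$ converges, its limit solves $VI(f-se,C)$.*

**Proof.** Write $x^n=x^n(s)$. For $y\in C$, inequality (2) gives
$$2\lambda_n\langle f(x^n)-se,\;x^{n+1}-y\rangle\le\|x^n-y\|^2-\|x^{n+1}-y\|^2.$$
The right sides telescope and $\sum\lambda_n=\infty$. Hence the inner product cannot have a positive limit. $\square$

For a driven sequence, put $t_n=\lambda_0+\dots+\lambda_{n-1}$. Let $x(t)$ be the piecewise affine function with $x(t_n)=x^n$, and let $b(t)=b^n$ on $[t_n,t_{n+1})$. The next lemma allows the sequence to be replayed on another time grid.

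**Lemma 2.** *Let $U$ be a closed ball of diameter $M$ centred in $C$, and let $0<\rho\le1/2$. Let $\{x^n\}\subset U$ be driven by inputs in $U$, with steps at most $\rho$ and of infinite sum. Let either $\theta(t)=t$, or $\theta(t)=t\bmod\ell$, where $\ell\ge1$ and $\|x(\ell)-x(0)\|\le3M\rho$.*

*Take steps $\mu_n\in(0,\rho]$ and put $\tau_n=\mu_0+\dots+\mu_{n-1}$. Let $\{z^n\}$ start at $x^0$ and be driven, with these steps, by the mean values $c^n$ of $b\circ\theta$ over $[\tau_n,\tau_{n+1}]$. Then*
$$\|z^n-x(\theta(\tau_n))\|\le6M\sqrt\rho\qquad\text{for all }n.$$

**Proof.** By (5), $\|x'(t)\|\le M$. For $y\in C\cap U$ and $t\in(t_n,t_{n+1})$, inequality (2) gives $\langle x'(t)+x^n-b^n,x^{n+1}-y\rangle\le0$. Both $x^n$ and $x^{n+1}$ are within $M\rho$ of $x(t)$, so
$$\langle x'(t)+x(t)-b(t),\;x(t)-y\rangle\le3M^2\rho.$$
The interpolants $z(t),c(t)$ on the grid $\{\tau_n\}$ satisfy the same inequality. Use $y=z(t)$ in the first inequality at time $\theta(t)$, and $y=x(\theta(t))$ in the second. For $w=z-x\circ\theta$, addition gives, almost everywhere,
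$$\frac{d}{dt}\|w\|^2\le-2\|w\|^2+2\langle c-b\circ\theta,w\rangle+12M^2\rho.\tag{6}$$

Put $E_n=\|w(\tau_n)\|^2$. Let $j_n\in\{0,1\}$ count the jumps of $\theta$ in $(\tau_n,\tau_{n+1}]$. On this interval, $\|w\|\le M$ and $\|w(t)-w(\tau_n)\|\le5M\rho$. Hence $\|w(t)\|^2\ge E_n-10M^2\rho$. Since $c-b\circ\theta$ has mean zero there, the integral of $\langle c-b\circ\theta,w\rangle$ is at most $5M^2\rho\mu_n$. A jump increases $\|w\|^2$ by at most $6M^2\rho$. Integrating (6), we obtain
$$E_{n+1}\le(1-2\mu_n)E_n+42M^2\rho\mu_n+6M^2\rho j_n.$$
Now $E_0=0$, and the times $\tau_{k+1}$ with $j_k=1$ are at least $1/2$ apart. Therefore
$$E_n\le21M^2\rho+6M^2\rho\sum_{k<n}j_k\exp\big(-2(\tau_n-\tau_{k+1})\big)\le33M^2\rho.\qquad\square$$

**Lemma 3.** *Consider sequences starting at $x^0$ and driven by inputs in a fixed compact set $Q$.*

(i) *Each such sequence with vanishing steps of infinite sum is relatively compact.*

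(ii) *The union of all such sequences with a constant step, over all steps in $(0,1]$, is relatively compact.*

**Proof.** We may take $Q$ convex. Let $U\supset Q$ be a closed ball centred at $x^0$, of diameter $M$. For $y\in C\cap U$ and $0<\rho\le1/2$, let $Z(y,\rho)$ be the set of terms of all sequences starting at $y$, with inputs in $Q$ and steps in $[\rho,1]$.

The terms of index at most $k$ form a compact set. Every later term is within $(1-\rho)^kM$ of that set, as one sees by applying its last $k$ steps and inputs to $y$. Thus $Z(y,\rho)$ is totally bounded.

Suppose that the steps of a sequence are at most $\rho$ from index $a$ onwards. By Lemma 2 with $\theta(t)=t$ and $\mu_n=\rho$, its terms from that index onwards are within $7M\sqrt\rho$ of $Z(x^a,\rho)$. As $\rho$ is arbitrary, this proves (i). It also shows that every sequence with a constant step lies within $7M\sqrt\rho$ of $Z(x^0,\rho)$, which proves (ii). $\square$

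When $K$ has empty interior, an error of small norm need not be dominated by a small multiple of $e$. The following weaker property is enough.

**Definition 1.** A pair of positive numbers $(\delta,\eta)$ is *admissible* for $X\subset C$ if
$$Ax-Ay\in[-\delta e,\delta e]+\eta B\qquad\text{whenever }x\in X,\ y\in C,\ \|x-y\|\le2\eta.$$

**Lemma 4.** *Let $X\subset C$ be compact.*

(i) *Suppose that $f$ is a smooth compact field, or that $\dim H<\infty$ and $f$ is locally Lipschitz. Then there are $\Lambda\ge1$ and $\eta_0>0$ such that $(\Lambda\eta,\eta)$ is admissible for $X$ whenever $0<\eta\le\eta_0$, and*
$$\|Ax-Ay\|\le\tfrac12\|x-y\|+\Lambda|x-y|_*\qquad(x,y\in X).\tag{7}$$

(ii) *Suppose that $f$ is a smooth compact field or that $\dim H<\infty$. Then, for each $\delta>0$, the pair $(\delta,\eta)$ is admissible for $X$ for all sufficiently small $\eta$.*

**Proof.** In finite dimension, $[-e,e]$ is a neighbourhood of zero and all norms are equivalent. Then (i) follows from Lipschitz continuity on compact sets, and (ii) from uniform continuity on compact sets.

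Let $f$ be a smooth compact field, and let $X'$ be the closed convex hull of $X$. The set $\{A'(x)v:x\in X',\,v\in B\}$ is relatively compact. Since $e$ is quasi-interior, this set lies in $\frac\Lambda2[-e,e]+\frac14B$ for large $\Lambda$. For $x\in X$ and uniformly small $\|y-x\|$, we also have
$$\|Ay-Ax-A'(x)(y-x)\|\le\|y-x\|/4.$$
This proves the admissibility assertions.

After increasing $\Lambda$, we have $\|A'(x)v\|\le\frac12\|v\|+\Lambda|v|_*$ for $x\in X'$ and $v\in H$. Otherwise there would be $x_k\to x$ in $X'$ and unit vectors $v_k$ with $|v_k|_*\to0$ and $\|A'(x_k)v_k\|>1/2$. But then $v_k\to0$ weakly, and compactness of $A'(x)$ gives $A'(x_k)v_k\to0$. Integration along segments now proves (7). $\square$

**Lemma 5.** *Let $(\delta,\eta)$ be admissible for $X$. Let $z^0=x^0,z^1,\dots,z^N$ be driven, with the steps of* (4), *by inputs*
$$c^n\in\operatorname{conv}\{Ax+se:\ x\in X,\ \|x-z^n\|\le\eta\}.$$
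*Then some point $y$ with $\|y-z^N\|\le\eta$ satisfies $x^N(s-\delta)\le y\le x^N(s+\delta)$.*

**Proof.** We construct such a point $y^n\in C$ for every $n\le N$, starting with $y^0=x^0$. Given $y^n$, admissibility and convexity allow us to write
$$c^n=Ay^n+se+v+r,\qquad v\in[-\delta e,\delta e],\quad\|r\|\le\eta.$$
Put $y^{n+1}=G_{\lambda_n}(y^n,c^n-r)$. By (5), $\|y^{n+1}-z^{n+1}\|\le\eta$. Moreover,
$$y^{n+1}\le G_{\lambda_n}\big(y^n,Ay^n+(s+\delta)e\big)\le x^{n+1}(s+\delta),$$
because $P_C$ and the steps of (4) are isotone. The lower bound is symmetric. $\square$

**Theorem 1.** *Assume* (A) *and $\lambda_n\to0$. If $\dim H=\infty$, assume also that $f$ is a smooth compact field. Then there is a countable set $E\subset\mathbb R$, which may depend on $x^0$ and the steps, such that for $s\notin E$ the sequence $x^n(s)$ is either unbounded or converges in norm to a solution of $VI(f-se,C)$.*

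**Proof.** Suppose that $x^n=x^n(s)$ is bounded. We show that
$$\limsup_n\langle\varphi_i,x^n(s)\rangle\le\liminf_n\langle\varphi_i,x^n(s+\delta)\rangle\qquad(\delta>0,\ i\ge1).\tag{8}$$

The inputs $b^n=Ax^n+se$ form a relatively compact set. By Lemma 3, the closure $X$ of $\{x^n\}$ is compact. Let $p$ be a cluster point. Let $U$ be a closed ball centred at $x^0$, of diameter $M>0$, containing the inputs. Choose $\eta$ such that $(\delta,\eta)$ is admissible for $X$, and $\rho\in(0,1/2]$ such that $11M\sqrt\rho\le\eta$.

Take $a$ such that $\|x^a-p\|\le M\rho$ and $\lambda_n\le\rho$ for $n\ge a$. Count time from this index, so that $x(0)=x^a$. There is an $\ell_0\ge1$ with $\|x(\ell_0)-p\|\le M\rho$. Every $\ell\in[\ell_0,\ell_0+\rho]$ then satisfies $\|x(\ell)-x(0)\|\le3M\rho$.

The intervals $[k\ell_0,k(\ell_0+\rho)]$, $k\in\mathbb N$, cover a half-line. Hence, for every large $N$, the sum $\lambda_a+\dots+\lambda_{N-1}$ is an integer multiple of some such $\ell$. Apply Lemma 2 with this period and the steps $\lambda_a,\lambda_{a+1},\dots$. It produces $z^a=x^a,\dots,z^N$ with $\|z^N-x^a\|\le6M\sqrt\rho$. Thus $\|z^N-p\|\le\eta$.

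Each input $c^n$ is a convex combination of inputs $b^k$. If $b^k$ occurs in it, then $x^k$ is within $M\rho$ of a value of $x\circ\theta$ on the corresponding grid interval. On that interval $x\circ\theta$ varies by at most $4M\rho$. Therefore
$$\|x^k-z^n\|\le5M\rho+6M\sqrt\rho\le\eta.$$
Put $z^n=x^n$ and $c^n=b^n$ for $n<a$. Lemma 5 gives
$$\langle\varphi_i,p\rangle\le\langle\varphi_i,x^N(s+\delta)\rangle+2\eta\qquad\text{for all large }N.$$
By Lemma 4(ii), $\eta$ can be arbitrarily small. Since $p$ was any cluster point, (8) follows.

Fix $i$, and let $s$ range over the shifts for which the sequence is bounded. By (8), the open intervals
$$\Big(\liminf_n\langle\varphi_i,x^n(s)\rangle,\ \limsup_n\langle\varphi_i,x^n(s)\rangle\Big)$$
are pairwise disjoint. Only countably many are nonempty. Outside the union of these countable sets over $i$, a bounded sequence $x^n(s)$ has just one cluster point. Being relatively compact, it converges, and Lemma 1 applies. $\square$

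Theorem 1 applies to $f-q$ for every $q\in H$. So the Borel set of constant terms $q$ giving a bounded divergent sequence meets each line parallel to $e$ in a countable set. In $\mathbb R^d$ it has Lebesgue measure zero. There is also a consequence for the unshifted problem.

**Corollary 1.** *Under the assumptions of Theorem 1, let $C=K$, $u\ge x^0$ and $f(u)\ge\sigma e$, with $\sigma>0$. If no two distinct solutions of $NCP(f,K)$ in $[0,u]$ are comparable, then* (1) *converges to a solution.*

**Proof.** Choose $s_j\downarrow0$ with $s_j\le\sigma$ and $\pm s_j\notin E$. The corresponding limits lie in $[0,u]$ and satisfy $x_j^\pm=P_K(Ax_j^\pm\pm s_je)$. By compactness of $A$, subsequences converge to solutions $x^\pm$ of $NCP(f,K)$. The sequence $x^n(0)$ is relatively compact, and its cluster points lie in $[x^-,x^+]$. The hypothesis forces $x^-=x^+$. $\square$

We turn to a constant step $\lambda$, and put $m=\lceil1/\lambda\rceil$, so that $(1-\lambda)^m\le1/2$. The duration of a replay can now be changed only by whole steps. We change it by deleting terms.

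**Definition 2.** A sequence $w^0=x^0,w^1,\dots$ in $C$ is a *$\gamma$-chain* for $s$ if $w^{n+1}=G_\lambda(w^n,Aw^n+se)$, except at indices at least $m$ apart, where the two sides differ in norm by at most $\gamma$.

Deleting a term $x^k$, $k\ge1$, from (4) creates one error, of size $\|x^{k+1}-x^k\|$.

**Lemma 6.** *Let the step be constant.*

(i) *If $\{w^n\}$ is a $\gamma$-chain for $s$, the sequence $\{z^n\}$ starting at $x^0$ and driven by $Aw^n+se$ satisfies $\|z^n-w^n\|\le2\gamma$.*

(ii) *Suppose that the points $x^n=x^n(s)$, $n\ge\nu$, lie in a set of diameter at most $D$ on which $f$ is $\Gamma$-Lipschitz, with $\Gamma\ge1$. Then at least $m^2$ indices $k\in(\nu,\nu+2m^2]$ satisfy $\|x^{k+1}-x^k\|\le2\lambda\Gamma D$.*

**Proof.** Part (i) follows from (5), since an error decays by at least one half in $m$ steps.

For (ii), put $d^k=x^{k+1}-x^k$ and $g^k=se-f(x^k)$. By (2),
$$\lambda\langle g^k,y-x^{k+1}\rangle\le\langle d^k,y-x^{k+1}\rangle\qquad(y\in C).$$
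Taking $y=x^k$ gives $\|d^k\|^2\le\lambda\langle g^k,d^k\rangle$. Let all sums run over $\nu<k\le\nu+2m^2$. Taking index $\nu$ and $y=x^{\nu+2m^2+1}$ gives $\lambda\langle g^\nu,\sum d^k\rangle\le D^2$. Since $\|g^k-g^\nu\|\le\Gamma D$,
$$\sum\|d^k\|^2\le D^2+\lambda\Gamma D\sum\|d^k\|\le D^2+m^2(\lambda\Gamma D)^2+\tfrac12\sum\|d^k\|^2.$$
As $m\lambda\Gamma\ge1$, we obtain $\sum\|d^k\|^2\le m^2(2\lambda\Gamma D)^2$. So at most $m^2$ of the $2m^2$ indices violate the stated bound. $\square$

**Theorem 2.** *Assume* (A) *with constant steps. Let $f$ be a smooth compact field, or let $\dim H<\infty$ and $f$ be locally Lipschitz. Let $J$ be a compact interval, and suppose that the iterates* (4) *are bounded uniformly in $n$, $s\in J$ and $\lambda\in(0,1/L]$.*

*Then there is a constant $c$ such that, for every $\lambda\in(0,1/L]$, the sequence $x^n(s)$ converges in norm to a solution of $VI(f-se,C)$ for all $s\in J$ outside a set of measure at most $c\lambda$.*

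**Proof.** By Lemma 3(ii), all the iterates lie in one compact set $X$, of diameter $R$. Take $\Lambda,\eta_0$ from Lemma 4(i). By (7), $f$ is $\Gamma$-Lipschitz on $X$ with $\Gamma=\Lambda+2$. These constants do not depend on $\lambda$. By enlarging $c$, it suffices to treat steps with
$$8\lambda\Gamma R\le\eta_0,\qquad192\lambda\Gamma\Lambda\le1.$$
Define nondecreasing functions on $J$ by
$$h_i(s)=\limsup_n\langle\varphi_i,x^n(s)\rangle,\qquad h=\sum_i2^{-i}h_i.$$
The total increase of $h$ is at most $R$.

Suppose that $x^n=x^n(s)$ diverges. Let $\Omega$ be its cluster set, with diameter $D>0$ in $\|\cdot\|$ and $D_*$ in $|\cdot|_*$. Each point of $\Omega$ is the image of a point of $\Omega$ under one step of (4). So (5) and (7) give $D\le(1-\lambda)D+\lambda(D/2+\Lambda D_*)$, that is,
$$D\le2\Lambda D_*.\tag{9}$$

Put $\gamma=4\lambda\Gamma D$, $\eta=2\gamma$ and $\delta=\Lambda\eta$. After discarding the shifts within $8\lambda\Gamma\Lambda R$ of the endpoints of $J$, we have $s\pm\delta\in J$. A tail of $\{x^n\}$ has diameter at most $2D$. By Lemma 6(ii), infinitely many $k$ satisfy $\|x^{k+1}-x^k\|\le\gamma$.

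Let $p\in\Omega$. Choose such a $k$, and indices $a\le k-m$ and $b\ge k+m+1$, with $x^a$ and $x^b$ within $\gamma/2$ of $p$. Consider the block $(x^a,\dots,x^{b-1})$ and the same block with $x^k$ deleted. Their lengths are consecutive integers, so every large integer is a sum of such lengths.

Start with $x^0,\dots,x^{a-1}$, append these blocks, and finish with $x^a$. For every large $N$ this gives a $\gamma$-chain in $X$ with $w^N=x^a$. By Lemmas 6(i) and 5, the interval $[x^N(s-\delta),x^N(s+\delta)]$ contains a point within $3\eta$ of $p$. Therefore
$$h_i(s-\delta)-3\eta\le\langle\varphi_i,p\rangle\le h_i(s+\delta)+3\eta\qquad(p\in\Omega,\ i\ge1).$$
Together with (9), this gives
$$h(s+\delta)-h(s-\delta)\ge D_*-6\eta\ge\frac{\eta}{16\lambda\Gamma\Lambda}-6\eta\ge\frac{\delta}{32\lambda\Gamma\Lambda^2}.$$
By (3), these shifts have measure at most $320\lambda\Gamma\Lambda^2R$. Adding the discarded shifts and applying Lemma 1 finishes the proof. $\square$

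For the explicit estimate, let $H=\mathbb R^d$. Scale $e$ so that $B\subset[-e,e]$. Choose $\varphi$ with $\langle\varphi,x\rangle\ge\|x\|$ on $K$, and put $\kappa=\langle\varphi,e\rangle$. Call $\langle\varphi,b-a\rangle$ the *height* of $[a,b]$. It bounds the diameter, since for $x,y\in[a,b]$,
$$2\|x-y\|\le\|x-a\|+\|y-a\|+\|b-x\|+\|b-y\|\le2\langle\varphi,b-a\rangle.$$
In particular $\kappa\ge1$. For $\mathbb R^d_+$ one can take $e=\varphi=(1,\dots,1)$ and $\kappa=d$.

**Theorem 3.** *Assume* (A) *with $H=\mathbb R^d$ and $e,\varphi,\kappa$ as above. Let $f$ also be $L$-Lipschitz in norm, and let the constant step satisfy $\lambda L\le(100\kappa)^{-2}$. Suppose that, for $s$ in a compact interval $J$, all iterates lie in one order interval of height $R>0$.*

*Then, for all $s\in J$ outside a set of measure at most $4200\,LR\sqrt{\lambda L}$, there is a solution $x^*(s)$ of $VI(f-se,C)$ with*
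$$\|x^n(s)-x^*(s)\|\le2R\cdot2^{-n/(2m^2)}\quad\text{for all }n,\qquad m=\lceil1/(\lambda L)\rceil.$$

**Proof.** Replacing $(f,s,\lambda)$ by $(f/L,s/L,\lambda L)$, we may assume $L=1$. Then $A$ is $2$-Lipschitz.

We use the following comparison. Let $\{z^n\}_{n\ge n_0}$ start at $x^{n_0}(r)$ and be driven by $Aw^n+re$, where $w^n\in C$ and $\|z^n-w^n\|\le\eta$. Since $Aw^n-Az^n\in[-2\eta e,2\eta e]$, induction gives
$$x^n(r-2\eta)\le z^n\le x^n(r+2\eta)\qquad(n\ge n_0).\tag{10}$$

Put $W=1/(100\sqrt\lambda)\ge\kappa$, $\ell_j=2^{-j}R/W$ and $h(r)=\limsup_n\langle\varphi,x^n(r)\rangle$. By (3), outside a set of measure at most $42R/W$, we have $s\pm\ell_0\in J$ and
$$h(s+\ell_j)-h(s-\ell_j)\le W\ell_j/4\qquad\text{for all }j.\tag{11}$$
Fix such an $s$. We prove by induction:

$(\Pi_j)$ *The points $x^n(r)$ with $n\ge2m^2j$ and $|r-s|\le\ell_j$ lie in one order interval of height at most $W\ell_j$.*

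Since $W\ell_j=2^{-j}R$, this and Lemma 1 imply the theorem. The statement $(\Pi_0)$ holds by hypothesis. Assume $(\Pi_j)$, and put
$$\ell=\ell_j,\quad D=W\ell,\quad N=2m^2(j+1),\quad\delta=8\lambda D\le\ell/8,\quad\Delta=\ell/100.$$

*Step 1: a larger shift for which the sequence almost rests.* Let $r\in I=[s+5\ell/8,s+7\ell/8]$. By Lemma 6(ii), at least $m^2$ indices $k\in(N-2m^2,N]$ satisfy $\|x^{k+1}(r)-x^k(r)\|\le2\lambda D$. Among them choose $m$ that are at least $m+1$ apart.

Deleting $i$ of the corresponding terms gives a $2\lambda D$-chain for $r$ whose term of index $N$ is $x^{N+i}(r)$. By Lemma 6(i) and (10),
$$x^{N+i}(r)\in\big[x^N(r-\delta)-4\lambda De,\ x^N(r+\delta)+4\lambda De\big]\qquad(0\le i\le m).\tag{12}$$

The continuous nondecreasing function $g(r)=\langle\varphi,x^N(r)\rangle$ increases by at most $D$ on $[s-\ell,s+\ell]$. Hence
$$\int_I\big(g(r+\delta)-g(r-\delta)\big)\,dr\le2\delta D.$$
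Fix $r\in I$ for which the integrand is at most $8\delta W$. The interval in (12) then has height at most
$$64\lambda WD+8\lambda\kappa D\le72\lambda W^2\ell\le\Delta.$$
With $x^+=x^N(r)$, we obtain $\|x^{N+i}(r)-x^+\|\le\Delta$ for $0\le i\le m$.

*Step 2: a barrier for all later times.* Let $\{z^n\}_{n\ge N}$ start at $x^+$ and be driven by the constant input $Ax^++re$. For $i\le m$, inequality (5) gives $\|z^{N+i}-x^{N+i}(r)\|\le2\Delta$, so $\|z^{N+i}-x^+\|\le3\Delta$. Also
$$\|z^{n+m}-x^+\|\le\|z^{n+m}-z^{N+m}\|+3\Delta\le\tfrac12\|z^n-x^+\|+3\Delta.$$
Thus $\|z^n-x^+\|\le6\Delta$ for all $n\ge N$. Apply (10) with $w^n=x^+$. Since $12\Delta\le\ell/8$, it gives $x^n(s+\ell/2)\le z^n\le x^n(s+\ell)$. Consequently
$$x^n(s+\ell/2)\le x^++6\Delta e\quad(n\ge N),\qquad\langle\varphi,x^+\rangle\le h(s+\ell)+6\Delta\kappa.$$

The same two steps on $[s-7\ell/8,s-5\ell/8]$ produce $x^-$ with
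$$x^n(s-\ell/2)\ge x^--6\Delta e\quad(n\ge N),\qquad\langle\varphi,x^-\rangle\ge h(s-\ell)-6\Delta\kappa.$$
So $[x^--6\Delta e,x^++6\Delta e]$ contains all the points in $(\Pi_{j+1})$. By (11), its height is at most $W\ell/4+24\Delta\kappa\le W\ell/2$. $\square$

**Remark 2.** In Theorem 3, let $s$ be uniformly distributed on $J$, of length $\sigma$, and let $0<\beta<1$. Take
$$\lambda L=\min\big\{(100\kappa)^{-2},\ (\beta\sigma/(4200LR))^2\big\}.$$
With probability at least $1-\beta$, the error is at most $\varepsilon\le R$ after $2m^2\log_2(2R/\varepsilon)$ steps. This is polynomial in $\kappa$, $LR/\sigma$, $1/\beta$ and $\log(R/\varepsilon)$.

We now show that isotonicity of the projection is necessary.

**Theorem 4.** *Let $K\subset\mathbb R^d$ be a proper cone whose projection is not isotone. Then there are a Lipschitz, order weakly $1$-Lipschitz mapping $f:K^3\to\mathbb R^{3d}$ and a point $x^0\in K^3$ such that*
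$$x^{n+1}=P_{K^3}\big(x^n-\lambda_n(f(x^n)-q)\big)$$
*is bounded and divergent for every $q$ in a neighbourhood of zero and all steps $\lambda_n\in(0,1]$ of infinite sum.*

*Consequently, a proper cone $K\subset\mathbb R^d$ is an isotone projection cone if and only if the conclusion of Theorem 1 holds, with $K^3$ as both the ordering cone and the set $C$, for all mappings, starting points and steps allowed there.*

**Proof.** There are $a\in\mathbb R^d$, $v\in K$ and $u\in K^*$ for which $\psi(t)=\langle u,P_K(a+tv)\rangle$ satisfies $\psi(1)<\psi(0)$. Being Lipschitz, $\psi$ has a negative derivative somewhere. After moving $a$ along $v$ and scaling $u$, we have $\psi'(0)=-1$. We use this reversal of order to simulate a planar oscillator.

Put $\chi(t)=\max\{-1,\min\{1,2t\}\}$ and
$$F(\xi)=\big(\chi(\xi_1-\xi_2)-\xi_1,\ \chi(\xi_1+\xi_2)-\xi_2\big).$$
For $\|\xi\|\le1/3$ we have $\langle F(\xi),\xi\rangle=\|\xi\|^2$.

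The only zero of $F$ is the origin. Indeed, every zero lies in $[-1,1]^2$. In the open square, the equations reduce to $\xi_1-2\xi_2=2\xi_1+\xi_2=0$. On the side $\xi_1=1$, the second equation forces $\xi_2=1$, and the first then fails. The other sides are excluded because $F$ commutes with a quarter turn.

Choose $0<\varepsilon<1/6$ smaller than the minimum of $\|F\|$ on
$$Y=\{\xi\in[-2,2]^2:\|\xi\|\ge1/6\}.$$
Choose $r>0$ and $0<\mu\le1/36$ such that
$$|\psi(rt)-\psi(0)+rt|\le\varepsilon r/8\quad(|t|\le2),\qquad4\mu\|u\|\|v\|\le\varepsilon/16.$$
Take $e\in\operatorname{int}K$ and $\varphi\in K^*$ with $\langle\varphi,e\rangle=1$. For $x=(x_1,x_2,x_3)\in K^3$, put
$$\xi_i=\langle\varphi,x_i\rangle-3\quad(i=1,2),\qquad\zeta=(\langle u,x_3\rangle-\psi(0))/r.$$
Define $f=I-A$ by
$$\begin{aligned}A_1x&=\big(3+(1-\mu)\xi_1+\mu\chi(\xi_1+\zeta)\big)e,\\A_2x&=\big(3+(1-\mu)\xi_2+\mu\chi(\xi_1+\xi_2)\big)e,\\A_3x&=a+r\xi_2v.\end{aligned}$$
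The mapping $A$ is isotone and Lipschitz. Let $x^0=(4e,3e,P_Ka)$. Let $q$ be small enough that
$$e+q_i\in K,\quad|\langle\varphi,q_i\rangle|\le\mu\varepsilon/4\quad(i=1,2),\qquad\|u\|\|q_3\|\le r\varepsilon/16.$$

Write $p^n=P_K(A_3x^n)$. We claim that
$$\xi^n\in Y,\qquad\|x_3^n-p^n\|\le\|q_3\|+4\mu r\|v\|.\tag{13}$$
This holds for $n=0$. If it holds for $n$, then $|\zeta^n+\xi_2^n|\le\varepsilon/4$. Also $A_ix^n+q_i\ge e+q_i\ge0$ for $i=1,2$, so the projection is inactive in the first two blocks. Hence
$$\xi^{n+1}=\xi^n+\lambda_n\mu\big(F(\xi^n)+\omega^n\big),\qquad\|\omega^n\|\le\varepsilon.\tag{14}$$

Each new coordinate is a convex combination of the old one and a number of modulus at most $1+\varepsilon$. It therefore stays in $[-2,2]$ and changes by at most $4\lambda_n\mu$. If $\|\xi^n\|\le1/3$, then $\langle F(\xi^n)+\omega^n,\xi^n\rangle\ge0$, and the norm does not decrease. Otherwise the norm stays above $1/6$, because the step has length at most $6\mu\le1/6$. Thus $\xi^{n+1}\in Y$.

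Since $P_K((1-\lambda_n)p^n+\lambda_nA_3x^n)=p^n$, nonexpansiveness gives
$$\|x_3^{n+1}-p^{n+1}\|\le(1-\lambda_n)\|x_3^n-p^n\|+\lambda_n\|q_3\|+4\lambda_n\mu r\|v\|.$$
This proves (13). The inputs are therefore bounded, and so is $\{x^n\}$.

If $\xi^n\to\xi^*$, then $\|F(\xi^*)\|>\varepsilon$. By (14), $\langle\xi^{n+1}-\xi^n,F(\xi^*)\rangle\ge c\lambda_n$ for some $c>0$ and all large $n$. This contradicts $\sum\lambda_n=\infty$.

The last assertion follows from this and Theorem 1, since a product of isotone projection cones is an isotone projection cone. $\square$

The following examples explain the other restrictions.

**Example 1** (a generic starting point cannot replace a generic shift). Let $C=K=\mathbb R^3_+$. For $i=1,2$, let $y_i$ be the projection of $x_i-1$ onto $[-1/2,1/2]$. Put $g(y)=y\cos\log|y|$, with $g(0)=0$, and
$$f(x)=\big(y_1|y_1|,\ y_2|y_2|,\ -2(y_1+y_2)-g(y_1)\big).$$
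Since $|g'|\le\sqrt2$, the mapping $f$ is Lipschitz and order weakly $1$-Lipschitz.

Take $s=0$, any steps in $(0,1]$ of infinite sum, and $y_1^0,-y_2^0\in(1/4,1/2)$. Put $\alpha_n=y_1^n$ and $\beta_n=-y_2^n$. Both satisfy the recursion $\alpha_{n+1}=\alpha_n(1-\lambda_n\alpha_n)$ and decrease to zero. Moreover $\sum\lambda_n\alpha_n^2=\alpha_0$ and $\sum\lambda_n\beta_n^2=\beta_0$. From
$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}=\frac{\lambda_n}{1-\lambda_n\alpha_n}$$
we obtain $\alpha_n/\beta_n\in[1/2,2]$ and $\alpha_n/\beta_n\to1$.

Since $\log\alpha_{n+1}-\log\alpha_n=-\lambda_n\alpha_n+O(\lambda_n\alpha_n^2)$, and likewise for $\beta_n$,
$$\sum_{n<N}\lambda_n\big(2\alpha_n-2\beta_n+g(\alpha_n)\big)=-\sin\log\alpha_N+c_N,$$
where $c_N$ converges and is bounded by an absolute constant. If $x_3^0$ exceeds a suitable absolute constant, the projection is never active, and this sum equals $x_3^N-x_3^0$. The sequence is thus bounded and divergent on an open set of starting points.

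**Example 2** (for a constant step the exceptional set can contain an interval). Fix $\lambda\in(0,1]$ and put $\mu=\lambda/(2-\lambda)$. Let $g$ be smooth and nondecreasing, equal to $2$ for $t\le3-\mu/2$ and to $4$ for $t\ge3+\mu/2$. On $\mathbb R^2_+$ take $Ax=(g(x_2),g(x_1))$, $e=(1,1)$ and $x^0=(3+\mu,3-\mu)$. For $|s|\le\mu/2$, induction gives
$$x^n(s)=3e+(-1)^n(\mu,-\mu)+\big(1-(1-\lambda)^n\big)se,$$
which diverges.

**Example 3** (in infinite dimension, Lipschitz continuity cannot replace smoothness). Let $H$ be the sequence space with $\|x\|^2=\sum_{i\ge0}2^{-i}x_i^2$. Let $C=K$ be its nonnegative cone and $e=(1,1,\dots)$. Put $(Ax)_i=g(x_{i+1})$, where $g$ is nondecreasing and Lipschitz, equal to $0$ for $t\le1/3$ and to $1$ for $t\ge2/3$. Then $A$ is isotone and Lipschitz, with relatively compact range.

Fix steps in $(0,1]$ of infinite sum. If $x_i^0=1$ for all large $i$, downward induction on $i$ gives $x_0^n(-1/6)\to5/6$. If $x_i^0=0$ for all large $i$, it gives $x_0^n(1/6)\to1/6$. But $x_0^n(s)$ depends only on the coordinates $x_0^0,\dots,x_n^0$ of the starting point. Choosing $x^0$ to consist of sufficiently long alternating blocks of ones and zeros, we obtain $x_0^n(-1/6)>2/3$ infinitely often and $x_0^n(1/6)<1/3$ infinitely often. By monotonicity in $s$, the bounded sequence $x^n(s)$ diverges for every $|s|\le1/6$.

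## 4. Conclusions

For order weakly Lipschitz mappings on isotone projection cones, a damped projection recursion with bounded iterates needs neither a special starting point nor pseudomonotonicity, provided that the constant term is generic. With vanishing steps, continuity of $f$ suffices in finite dimension, and the result holds for smooth compact fields in separable Hilbert spaces whose cone has a quasi-interior point. Theorems 2 and 3 give quantitative forms for a constant step under Lipschitz assumptions. Theorem 4 shows that, among proper cones in $\mathbb R^d$, this behaviour on triple products characterizes the isotone projection cones.

These results do not contain Theorem 1 of [1], which concerns pseudomonotone decreasing mappings and needs neither damping nor compactness. They treat sequences that need not be monotone, which the method of [1] does not reach. The limit solves the shifted problem, and Example 1 shows that the shift cannot in general be removed.

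We do not know whether the order $\lambda$ in Theorem 2 is optimal, or whether $K^3$ can be replaced by $K$ in Theorem 4. The extragradient recursion proposed for study in [1] is not covered, because its step need not be isotone.
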